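# A square-root lower bound on the actuator order in rollout event-triggered control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust rollout event-triggered control relies on a tube that contains the control error under every transmission schedule with gaps of at most $H$ steps. A zero-order hold may admit no such tube, whereas an actuator that simulates a stabilizable plant always admits one. We ask how many states the actuator needs. Consider a linear actuator of order $r$ without local measurements or an absolute clock. We prove that a bounded tube with nonempty interior can exist only if $\lfloor H/(2r)\rfloor h_r\le 10r$, where $h_r$ is the sum of $\ln|\lambda|$ over all unstable eigenvalues except the $r$ largest. This holds for any number of inputs, any hold functions and any nonlinear error feedback. For stabilizable single-input plants whose unstable eigenvalues are real and positive, a polynomial extrapolator combined with a model of the fastest modes attains the bound on $r$ up to a universal constant. Their minimal actuator order lies between $\nu/6$ and $19\nu$, where $\nu$ is the least positive integer with $\nu\ge H$ or $Hh_\nu\le\nu^2$.

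## I. Introduction

Rollout event-triggered control (ETC) [2] selects the transmission instants of a Networked Control System (NCS) by solving an optimal control problem online. Wildhagen and Allgöwer [1] made this approach robust by means of $[1,H]$ robust control invariant (RCI) sets. The schedule is reoptimized at every step, so the time of the next transmission is still open when a packet is sent. The error feedback in that packet must therefore work for every gap from $1$ to $H$.

Two of the three actuators in [1] use no local measurements. The zero-order hold (ZOH) actuator stores one input vector, and the prediction-based actuator simulates the entire plant. For the first, [1] gives a sufficient matrix inequality. For the second, an RCI set exists for every $H$. This leaves open how far the prediction-based actuator can be simplified before the tube is lost.

Earlier work offers sufficient conditions. Generalized holds were studied in [3]. Holds that contain a plant model appear in model-based networked control [4], intermittent control [5] and the redesign of analog controllers [6], where arbitrary sampling patterns are handled. Their order grows with that of the plant. Packetized predictive control [7] buffers one input for each step of the longest gap. Polynomial and other parameterized inputs have been used in ETC, where the triggering rule ends each interval [8]. For the ZOH, many criteria certify admissible sampling intervals [9], [10], and invariant sets for a known hold length are studied in [11]. The sum of $\ln|\lambda|$ over the unstable eigenvalues is known to govern the necessary bit rate [12]. We are not aware of a corresponding bound on the order of a hold.

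In this article, we optimize over all linear hold functions and all error feedbacks. The results are as follows.

1. For every stabilizable plant, an actuator of order $r$ admits a bounded tube with nonempty interior only if $\lfloor H/(2r)\rfloor h_r\le10r$ (Theorem 7).
2. For single-input plants, a polynomial hold with $s\le H$ coefficients handles any number of unstable modes, provided that they lie within $s/(64H)$ of $1$ and their logarithmic moduli sum to at most $s^2/(128H)$. Each further unstable mode costs one state (Theorem 11).
3. For single-input plants with real positive unstable eigenvalues, these bounds determine the minimal order up to a universal constant (Theorem 12).

For such plants with many slow modes, the tolerable gap thus grows *quadratically* with the actuator order, and no linear actuator of the considered class does better. A buffer achieves only linear growth. All results concern the existence of a tube, not its size.

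Section II describes the architecture, Section III contains the lower bound, and Section IV the matching construction. An example follows in Section V and a summary in Section VI. The longer proofs are collected in the Appendix.

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_{[a,b]}$ for the integers in $[a,b]$, and $\oplus$ for Minkowski addition. Unless specified otherwise, $|x|$ is the Euclidean norm and $\|M\|$ the spectral norm. For $P\succ0$, let $|x|_P^2=x^\top Px$. An eigenvalue is called unstable if $|\lambda|\ge1$.

## II. NCS Architecture

### A. Plant and control error

As in [1], the control error $e$ is the difference between the observer state and the nominal state. It obeys
$$e(k+1)=Ae(k)+Bu(k)+\delta(k),\qquad \delta(k)\in\Delta, \tag{1}$$
where $e(k)\in\mathbb R^n$, and $u(k)\in\mathbb R^m$ is the difference between the applied and the nominal input. The set $\Delta$ is compact and contains the origin. Throughout, $(A,B)$ is stabilizable.

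Let $\lambda_1,\dots,\lambda_{n_u}$, $n_u\ge1$, be the unstable eigenvalues of $A$, listed with algebraic multiplicity and by nonincreasing modulus. Define
$$h_j\coloneqq\sum_{l=j+1}^{n_u}\ln|\lambda_l|,\qquad j\ge0,$$
so that $h_j=0$ for $j\ge n_u$. In suitable coordinates, $A=\operatorname{diag}\{A_s,A_u\}$ and $e=(e_s,e_u)$, where $A_s$ is Schur and $A_u$ has the eigenvalues $\lambda_l$. The corresponding pair $(A_u,B_u)$ is controllable.

### B. Network

Consecutive transmissions are between $1$ and $H$ steps apart. In [1], a token bucket limits the average transmission rate to $g/c$, and the scheme requires $H\ge\lceil c/g\rceil$. Hence, an upper bound on $H$ is a lower bound on the bandwidth that the scheme needs.

### C. Actuator

**Definition 1.** An *actuator of order* $r\in\mathbb N$ is a list of matrices $G_0,\dots,G_{H-1}\in\mathbb R^{m\times r}$. A transmission at time $t$ sets a vector $z\in\mathbb R^r$, and $u(t+i)=G_iz$ is applied until the next transmission.

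The ZOH actuator has $r=m$ and $G_i=I$. The prediction-based actuator has $r=n$, $G_i=K(A+BK)^i$ and $z=e(t)$. The definition covers every LTI device with $r$ states, regardless of how a packet is combined with the previous state. The $G_i$ may depend arbitrarily on $A$, $B$ and $H$.

The definition excludes local measurements, nonlinear decoding and dependence on absolute time. The register that holds the nominal input is not counted.

### D. Tubes

Set
$$F_i\coloneqq\sum_{j=0}^{i-1}A^{i-1-j}BG_j,\qquad \Delta_i\coloneqq\bigoplus_{j=0}^{i-1}A^j\Delta .$$

**Definition 2.** A set $\Omega\subseteq\mathbb R^n$ is a *tube* for a given actuator if it is bounded, has nonempty interior, and for every $e\in\Omega$ there is a $z\in\mathbb R^r$ with
$$\{A^ie+F_iz\}\oplus\Delta_i\subseteq\Omega\qquad\text{for all }i\in\mathbb N_{[1,H]}. \tag{2}$$
The least order of an actuator that admits a tube is denoted by $r^*(H)$.

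Condition (2) is the $[1,H]$ RCI property of [1] for the plant component of the error. The interior of a nonempty RCI set is automatically nonempty if that of $\Delta_H$ is.

**Remark 3.** The map from $e$ to $z$ need not be linear or continuous, and memory at the sensor is covered as well. Suppose that a causal law keeps $e$ bounded, uniformly over all schedules, all disturbances and all initial errors in a ball. Then the set of errors that can occur at transmission instants is a tube.

**Lemma 4.** Suppose there are $Z\in\mathbb R^{r\times n}$ and $P\succ0$ such that all matrices $A^i+F_iZ$, $i\in\mathbb N_{[1,H]}$, are strict contractions in $|\cdot|_P$. Then there is an ellipsoidal tube with $z=Ze$. In particular, $r^*(H)\le\min\{n_u,mH\}$.

*Proof.* Let $\kappa<1$ bound the contraction factors. Every centered $|\cdot|_P$-ball with radius greater than $\max_{\delta\in\Delta_H}|\delta|_P/(1-\kappa)$ satisfies (2).

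Now choose $K_u$ such that $A_u+B_uK_u$ is Schur, and let $Ke\coloneqq K_ue_u$. The inputs $K_u(A_u+B_uK_u)^ie_u$, $0\le i<H$, can be generated from $z=e_u$ or listed in a vector $z\in\mathbb R^{mH}$. In both cases $A^i+F_iZ=(A+BK)^i$, and $A+BK$ is Schur. ∎

## III. Bounding the actuator order from below

The main difficulty is that a tube can have any shape. Replacing it by an ellipsoid would lose a factor that depends on $n$, so we average over the gaps instead.

### A. From a tube to a quadratic inequality

Define the probability weights
$$\alpha_j\coloneqq2^{-j}\quad(1\le j<2r),\qquad\alpha_{2r}\coloneqq2^{1-2r}.$$

**Lemma 5.** Suppose an actuator of order $r<n_u$ admits a tube, and $\tau\in\mathbb N$ satisfies $2r\tau\le H$. Let $p\coloneqq n_u-r$ and $\gamma\in(0,1)$. Then $A_u^\tau$ is similar to a real matrix $Y$ such that the leading $p\times p$ blocks $M_j$ of the powers $Y^j$ satisfy
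$$\gamma\sum_{j=1}^{2r}\alpha_jM_j^\top M_j\preceq I. \tag{3}$$

The proof, in Appendix A, uses the classical value iteration for systems with random parameters [13]. Note that the hold functions no longer appear in (3).

### B. Bound for the eigenvalues

Inequality (3) gives no bound on $\|Y\|$. Nevertheless, it bounds the product of all but $r$ eigenvalues of $Y$. This is the central step, and it is proved in Appendix B.

**Lemma 6.** Let $p,r\in\mathbb N$, and let $Y\in\mathbb R^{(p+r)\times(p+r)}$ have the eigenvalues $y_l$, where $|y_1|\ge\dots\ge|y_{p+r}|\ge1$. If the leading $p\times p$ blocks $M_j$ of $Y^j$ satisfy (3) with $\gamma\in[8/9,1)$, then
$$\sum_{l>r}\ln|y_l|\le10r+\frac p2\Big(\frac1\gamma-1\Big).$$

### C. Bound for the order

**Theorem 7 (Lower bound).** If an actuator of order $r$ admits a tube, then
$$\Big\lfloor\frac H{2r}\Big\rfloor\,h_r\le10r. \tag{4}$$

*Proof.* Let $\tau\coloneqq\lfloor H/(2r)\rfloor$. The claim is trivial if $\tau=0$ or $r\ge n_u$. Otherwise, Lemmas 5 and 6 with $y_l=\lambda_l^\tau$ give $\tau h_r\le10r+\frac p2(1/\gamma-1)$ for all $\gamma\in[8/9,1)$. Let $\gamma\to1$. ∎

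**Remark 8.** If $h_r>0$, then (4) implies $H<2r+20r^2/h_r$. With an actuator of order $r$, the scheme of [1] therefore has a tube only if
$$\frac gc>\frac{h_r}{20r^2+2rh_r}.$$
The proof uses only $\delta=0$ and the gaps $\tau,2\tau,\dots,2r\tau$. Forbidding gaps shorter than $\tau$ does not remove the obstruction.

**Remark 9.** Suppose $|\lambda_{n_u}|>1$. Theorem 7 and Lemma 4 yield
$$r^*(H)=n_u\qquad\text{for all }H\ge2n_u+\frac{20n_u^2}{\ln|\lambda_{n_u}|}.$$
For such gaps, the prediction-based actuator restricted to the unstable modes has exactly the minimal order, for any number of inputs.

## IV. Polynomial actuator

In this section, $m=1$. We show that the quadratic dependence on $r$ permitted by (4) can be attained.

### A. Construction

Split the list of unstable eigenvalues into $d\ge0$ *modeled* eigenvalues and a nonempty remainder $\Lambda$, both closed under conjugation. By the real Schur form, there is a vector $e_1=\Pi e\in\mathbb R^d$ of coordinates that, for $\delta=0$, obeys
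$$e_1(k+1)=A_1e_1(k)+B_1u(k),$$
where $A_1$ has the modeled eigenvalues. The pair $(A_1,B_1)$ is controllable. Choose $K_1$ such that $A_1+B_1K_1$ is Schur.

For $s\in\mathbb N$, the *polynomial actuator* is the LTI system
$$\begin{aligned}
u(k)&=K_1\tilde e(k)+\xi_0(k),\\
\tilde e(k+1)&=A_1\tilde e(k)+B_1u(k),\\
\xi_j(k+1)&=\xi_j(k)+\xi_{j+1}(k),\qquad j\in\mathbb N_{[0,s-1]},
\end{aligned} \tag{5}$$
with $\xi_s\coloneqq0$. Its order is $d+s$. A transmission at time $t$ sets $\tilde e(t)=e_1(t)$ and the values $\xi_j(t)$. Afterwards,
$$\xi_0(t+i)=\sum_{j=0}^{s-1}\binom ij\xi_j(t).$$
The $\xi$-part needs only additions and contains no plant parameters. For $d=0$ and $s=1$, (5) is the ZOH.

### B. Theoretical properties: existence of a tube and minimal order

We require that $s\in\mathbb N_{[1,H]}$ and
$$|\lambda-1|\le\frac s{64H}\quad\text{for all }\lambda\in\Lambda,\qquad\sum_{\lambda\in\Lambda}\ln|\lambda|\le\frac{s^2}{128H}. \tag{6}$$
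The number of eigenvalues in $\Lambda$ is unrestricted.

**Lemma 10.** Let $(A_\Lambda,b)$ be a controllable single-input pair whose eigenvalues $\Lambda$ are unstable and satisfy (6) with $s\in\mathbb N_{[1,H]}$. Then there are $K$ and $P\succ0$ such that, with $D\coloneqq A_\Lambda+bK-I$, every solution of
$$x(i+1)=A_\Lambda x(i)+bu(i),\qquad u(i)=\sum_{j=0}^{s-1}\binom ijKD^jx(0), \tag{7}$$
with $x(0)\ne0$ satisfies $|x(i)|_P<|x(0)|_P$ for all $i\in\mathbb N_{[1,H]}$.

The input in (7) is the truncated Newton series of the prediction-based input $K(I+D)^ix(0)$. The proof is given in Appendix C.

**Theorem 11 (Existence of a tube).** Let $m=1$ and suppose (6) holds with $s\in\mathbb N_{[1,H]}$. Then the actuator (5), of order $d+s$, admits an ellipsoidal tube with $z$ linear in $e$.

*Proof.* We verify the hypothesis of Lemma 4, for which we may take $\delta=0$. Then $\tilde e=e_1$ between transmissions, so
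$$e(k+1)=\bar Ae(k)+B\xi_0(k),\qquad\bar A\coloneqq A+BK_1\Pi.$$
The pair $(\bar A,B)$ is stabilizable, and the unstable eigenvalues of $\bar A$ are those in $\Lambda$. Choose coordinates $e=(x_s,x)$ in which $\bar A=\operatorname{diag}\{\bar A_s,A_\Lambda\}$ with $\bar A_s$ Schur.

The $x$-subsystem is controllable. Apply Lemma 10 to it and transmit $\xi_j=KD^jx$. Then
$$A^i+F_iZ=\begin{bmatrix}\bar A_s^i&N_i\\0&\Phi_i\end{bmatrix}$$
for some $N_i$, where each $\Phi_i$, $i\in\mathbb N_{[1,H]}$, is a strict contraction in $|\cdot|_P$.

Choose $P_s\succ0$ such that $\bar A_s$ is a strict contraction in $|\cdot|_{P_s}$. In the norm defined by $\operatorname{diag}\{\varepsilon^2P_s,P\}$, the off-diagonal blocks have norm $O(\varepsilon)$. For small $\varepsilon$, all $H$ matrices are therefore strict contractions. ∎

To combine the two bounds, define
$$\nu(H)\coloneqq\min\{j\in\mathbb N\mid j\ge H\ \text{ or }\ Hh_j\le j^2\}.$$

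**Theorem 12 (Square-root law).** For every stabilizable plant, $r^*(H)\ge\nu(H)/6$. If $m=1$ and all unstable eigenvalues are real and positive, then
$$\tfrac16\,\nu(H)\le r^*(H)\le19\,\nu(H).$$

*Proof.* Write $r=r^*(H)$ and $\nu=\nu(H)$. If $H\le6r$, then $\nu\le6r$. Otherwise, $\lfloor H/(2r)\rfloor\ge H/(3r)$, and (4) gives
$$Hh_{6r}\le Hh_r\le30r^2\le(6r)^2.$$
Again $\nu\le6r$.

Lemma 4 gives the upper bound if $12\nu\ge H$ or $7\nu\ge n_u$. In the remaining case, $Hh_\nu\le\nu^2$. Model the $d=7\nu$ largest eigenvalues and take $s=12\nu<H$. Then
$$h_d\le h_\nu\le\frac{s^2}{144H}.$$
For $l>d$, the ordering gives $6\nu\ln\lambda_l\le h_\nu$, and hence $\ln\lambda_l\le s/(72H)\le1/72$. Since $e^x-1\le x/(1-x)$ on $[0,1)$, we obtain $\lambda_l-1\le s/(71H)$. Thus (6) holds, and Theorem 11 gives $r\le19\nu$. ∎

**Remark 13.** Neither hypothesis of the upper bound can simply be dropped. Suppose $A^i=aI$ for some $i\le H$ and $a>1$. If $r<n$, there is a $v\ne0$ with $v^\top F_i=0$. Every gap of length $i$ then multiplies $v^\top e$ by $a$ when $\delta=0$, so no tube exists. Hence $r^*(H)=n$.

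This applies to $A=\lambda I$, $B=I$ with $\lambda>1$. For $H\ge n$, it also applies when $A$ is $\lambda$ times the cyclic shift and $B$ is the first unit vector. In both cases, $\nu(H)=1$ if $\lambda$ is close enough to $1$.

## V. Numerical example

For $H\ge128$, consider a cascade of $n=H$ identical first-order stages. The matrix $A$ is an upper Jordan block with eigenvalue $\lambda=e^{1/H}$, and $B$ is the last unit vector. Then $h_r=1-r/H$ for $r\le H$. Both the prediction-based actuator and the input buffer have order $H$.

Take $d=0$ and $s=\lceil\sqrt{128H}\,\rceil\in\mathbb N_{[128,H]}$. Since $\lambda-1\le2/H\le s/(64H)$ and $h_0=1$, condition (6) holds. A polynomial actuator without any plant model therefore suffices. Table I lists $s$ and the least $r$ that satisfies (4).

**Table I.** Actuator orders for the cascade.

| $H$ | Necessary (Theorem 7) | Sufficient (Theorem 11) | Prediction or buffer |
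|---|---|---|---|
| $10^3$ | 8 | 358 | 1,000 |
| $10^4$ | 23 | 1,132 | 10,000 |
| $10^5$ | 71 | 3,578 | 100,000 |
| $10^6$ | 224 | 11,314 | 1,000,000 |

The two bounds are asymptotic to $\sqrt{H/20}$ and $\sqrt{128H}$. For this family, the order $n$ of the prediction-based actuator in [1] can thus be reduced to $\Theta(\sqrt n)$, and no further.

## VI. Summary and Outlook

We bounded the order of every linear actuator, without local measurements or an absolute clock, that admits a $[1,H]$ tube. For single-input plants with real positive unstable eigenvalues, the bound is tight up to a universal constant. It is attained by modeling the fastest modes and extrapolating the input polynomially for the rest.

The constants have not been optimized. Matching bounds for general oscillatory and multi-input plants remain open, and Remark 13 shows that they must involve more than the moduli of the eigenvalues. It also remains to determine the order needed for a tube of prescribed size, which governs the constraint tightening in [1].

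## Appendix

### A. Proof of Lemma 5

Let $\Omega_u$ be the projection of the tube onto the coordinates $e_u$, and let $E_j$ consist of the corresponding rows of $F_{j\tau}$. The set $\Omega_u$ is bounded and contains a basis of $\mathbb R^{n_u}$. Since $0\in\Delta$, (2) provides for each $x\in\Omega_u$ a single $z$ with
$$A_u^{j\tau}x+E_jz\in\Omega_u\qquad\text{for all }j\in\mathbb N_{[1,2r]}.$$

Define $J_0\coloneqq0$ and
$$J_{l+1}(x)\coloneqq|x|^2+\gamma\min_z\sum_{j=1}^{2r}\alpha_jJ_l(A_u^{j\tau}x+E_jz).$$
Partial minimization of a positive semidefinite quadratic form yields another such form, and a minimizer can be chosen linearly. Hence $J_l(x)=x^\top P_lx$, and the minimum above is attained at some $z=Z_lx$.

By induction, $P_{l+1}\succeq P_l$ and
$$\sup_{\Omega_u}J_l\le\frac{\sup_{x\in\Omega_u}|x|^2}{1-\gamma}.$$
The $P_l$ are thus bounded on a basis, so they converge. Fix $l\ge1$ with $P_{l+1}-P_l\preceq I$. Then $P_l\succeq I$, and for $x\in\ker Z_l$,
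$$\gamma\sum_{j=1}^{2r}\alpha_jJ_l(A_u^{j\tau}x)=J_{l+1}(x)-|x|^2\le J_l(x).$$

Since $\dim\ker Z_l\ge p$, there is a $P_l$-orthonormal basis whose first $p$ vectors lie in $\ker Z_l$. Let $Y$ represent $A_u^\tau$ in this basis. Restrict the last inequality to the span of these $p$ vectors, and discard the last $r$ components of each image. This gives (3). ∎

### B. Proof of Lemma 6

Partition $Y$ into blocks $Y_{11},Y_{12},Y_{21},Y_{22}$, where $Y_{11}=M_1$ is $p\times p$. Define
$$\chi(\zeta)\coloneqq\det(\zeta I-Y_{22}),\qquad\Psi(\zeta)\coloneqq Y_{12}(\zeta I-Y_{22})^{-1}Y_{21},\qquad T(\zeta)\coloneqq Y_{11}+\Psi(\zeta).$$
We find a circle on which $\Psi$ is small, bound $\det T$ there, and apply Jensen's formula.

*Step 1: the first coefficients of $T$.* From (3), $\alpha_j\ge2^{-j}$ and $\gamma\ge8/9$, we have $\|M_j\|\le(3/2)^j$ for $j\le2r$. Set $Q_1\coloneqq Y_{11}$ and $Q_i\coloneqq Y_{12}Y_{22}^{i-2}Y_{21}$ for $i\ge2$.

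The first block row $[M_j\;\;N_j]$ of $Y^j$ satisfies
$$M_j=M_{j-1}Y_{11}+N_{j-1}Y_{21},\qquad N_j=M_{j-1}Y_{12}+N_{j-1}Y_{22},$$
with $M_0=I$ and $N_0=0$. Eliminating $N_j$ gives $M_j=\sum_{i=1}^jM_{j-i}Q_i$. The numbers $q_j\coloneqq(2/3)^j\|Q_j\|$ therefore satisfy $q_j\le1+\sum_{i<j}q_i$ for $j\le 2r$. Hence $q_j\le2^{j-1}$, that is,
$$\|Q_j\|\le3^j/2,\qquad j\in\mathbb N_{[1,2r]}. \tag{8}$$

*Step 2: choice of the circle.* We average over radii, as in classical minimum modulus estimates. Let $d_1,\dots,d_r$ be the eigenvalues of $Y_{22}$, and let
$$\Gamma(R)\coloneqq\prod_{l=1}^r\frac{R+|d_l|}{\big|R-|d_l|\big|}\in[1,\infty].$$
For every $a>0$,
$$\int_0^\infty\ln\frac{R+a}{|R-a|}\,\frac{dR}R=2\int_0^1\ln\frac{1+t}{1-t}\,\frac{dt}t=\frac{\pi^2}2.$$
Set $R_0\coloneqq\max\{120,|y_{r+1}|\}$. The mean of $\ln\Gamma$ over $[R_0,10R_0]$ with respect to $dR/R$ is at most $r\pi^2/(2\ln10)<r\ln10$. We may therefore fix $R\in[R_0,10R_0]$ with $\Gamma(R)\le10^r$. In particular, $\chi$ has no zero on the circle $|\zeta|=R$.

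*Step 3: $\Psi$ is small on the circle.* Let $|\zeta|=R$ and write $\chi(\zeta)=\sum_l\chi_l\zeta^l$. The Cayley–Hamilton theorem gives
$$(\zeta I-Y_{22})^{-1}=\sum_{j=0}^{r-1}\theta_j\zeta^{-j-1}Y_{22}^j,\qquad\theta_j\coloneqq\frac{\sum_{l>j}\chi_l\zeta^l}{\chi(\zeta)}.$$
Since $\sum_l|\chi_l|R^l\le\prod_l(R+|d_l|)$, we have $|\theta_j|\le\Gamma(R)\le10^r$. Insert this expansion into the last term of the identity
$$(\zeta I-Y_{22})^{-1}=\sum_{j=0}^{r-2}\zeta^{-j-1}Y_{22}^j+\zeta^{1-r}Y_{22}^{r-1}(\zeta I-Y_{22})^{-1}.$$
The result is
$$\Psi(\zeta)=\sum_{i=2}^r\zeta^{1-i}Q_i+\sum_{i=r+1}^{2r}\theta_{i-r-1}\zeta^{1-i}Q_i.$$
Only coefficients covered by (8) occur, and $10^r\le10^{i-1}$ in the second sum. Consequently,
$$\|\Psi(\zeta)\|\le\sum_{i\ge2}\frac{3^i}2\Big(\frac{10}{120}\Big)^{i-1}=\frac12,\qquad\|T(\zeta)\|\le2. \tag{9}$$

*Step 4: the determinant of $T$.* Fix $\zeta$ on the circle with $\det T(\zeta)\neq0$, and fix $j\le2r$. The subspace
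$$W_j\coloneqq\{v\in\mathbb C^p\mid Y_{21}Y_{11}^lv=0\text{ for }0\le l<j\}$$
has codimension at most $jr$. For $v\in W_j$, we have $T^jv=Y_{11}^jv=M_jv$.

Extend an orthonormal basis of $W_j$ to one of $\mathbb C^p$, and apply Hadamard's inequality to $T^j$. For the basis vectors in $W_j$, use $\ln x\le(x^2-1)/2$. For the others, use $\|T^j\|\le2^j$. This yields
$$j\ln|\det T|\le j^2r\ln2+\tfrac12\big(\operatorname{tr}M_j^\top M_j-p+jr\big).$$

Multiply by $\alpha_j$ and sum over $j$. By (3), $\sum_j\alpha_j\operatorname{tr}M_j^\top M_j\le p/\gamma$. Moreover,
$$\sum_jj\alpha_j=2-2^{1-2r}\ge1,\qquad\sum_jj^2\alpha_j=6-(4r+3)2^{1-2r}\le3\sum_jj\alpha_j.$$
Thus, on the whole circle,
$$\ln|\det T(\zeta)|\le\Big(3\ln2+\frac12\Big)r+\frac p2\Big(\frac1\gamma-1\Big). \tag{10}$$

*Step 5: Jensen's formula.* Let $\langle\cdot\rangle$ denote the mean over the circle, so that $\langle\ln|\zeta-y|\rangle=\ln\max\{R,|y|\}$. Taking a Schur complement gives
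$$\det(\zeta I-Y)=\chi(\zeta)\det(\zeta I-Y_{11})\det\big(I-(\zeta I-Y_{11})^{-1}\Psi(\zeta)\big).$$
The matrix $(\zeta I-Y_{11})^{-1}\Psi(\zeta)$ has rank at most $r$ and, by (9), norm at most $1/237$. The last determinant therefore has modulus at least $(236/237)^r\ge e^{-r/200}$.

The $p$ eigenvalues of $Y_{11}$ and the $p$ eigenvalues $y_l$, $l>r$, all have modulus at most $R$. Their contributions cancel when we average logarithms. Also, $R\le1200|y_l|$ for $l\le r$. We obtain
$$\langle\ln|\chi|\rangle\le\sum_{l\le r}\ln\max\{R,|y_l|\}+\frac r{200}\le\sum_{l\le r}\ln|y_l|+r\ln1200+\frac r{200}. \tag{11}$$

Finally, consider the polynomial
$$f(\zeta)\coloneqq\det\begin{bmatrix}-Y_{11}&-Y_{12}\\-Y_{21}&\zeta I-Y_{22}\end{bmatrix}.$$
It satisfies $|f(0)|=|\det Y|$, and $f=\chi\det(-T)$ on the circle. Jensen's formula gives
$$\sum_{l=1}^{p+r}\ln|y_l|=\ln|f(0)|\le\langle\ln|\chi|\rangle+\langle\ln|\det T|\rangle.$$
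Insert (10) and (11). The claim follows because $\ln1200+\frac1{200}+3\ln2+\frac12<9.7$. ∎

### C. Proof of Lemma 10

We mirror the unstable poles, as in minimum-energy control. The deviation from the resulting feedback is treated by a small-gain argument, in the spirit of the ZOH analysis in [14]. Set $\sigma\coloneqq s/H\le1$ and $\omega\coloneqq\sigma/32$. By (6), $h\coloneqq\sum_{\lambda\in\Lambda}\ln|\lambda|\le s\sigma/128$.

*Step 1: choice of $K$.* For a small $\varepsilon>0$, let $K$ place the eigenvalues of $A_\Lambda+bK$ at $\mu_\lambda\coloneqq(1-\varepsilon)/\bar\lambda$, $\lambda\in\Lambda$. Then $A_\Lambda+bK$ is Schur, and $|\mu_\lambda-1|\le\sigma/64+\varepsilon$. By the matrix determinant lemma,
$$S(w)\coloneqq1+K(wI-D)^{-1}b=\prod_{\lambda\in\Lambda}\frac{1+w-\lambda}{1+w-\mu_\lambda}.$$
For $|w|>\sigma/64+\varepsilon$, each factor and its reciprocal have modulus at most $1+|\lambda-\mu_\lambda|/(|w|-\sigma/64-\varepsilon)$. Hence
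$$\big|\ln|S(w)|\big|\le\frac{\sum_\lambda|\lambda-\mu_\lambda|}{|w|-\sigma/64-\varepsilon}.$$
Since $\ln|\lambda|\le1/64$, the numerator tends, as $\varepsilon\to0$, to
$$\sum_\lambda2\sinh\ln|\lambda|\le2h\cosh\tfrac1{64}\le1.001\,\frac{s\sigma}{64}.$$

Next, for $|\zeta|=1$, $|a|\le1$ and $t\in(0,1)$,
$$|\zeta-ta|^2-t|\zeta-a|^2=(1-t)(1-t|a|^2)\ge0.$$
Take $a=1/\bar\lambda$ and $t=1-\varepsilon$, and note that $|\zeta-\lambda|=|\lambda||\zeta-a|$. This gives $|S(w)|\le e^h(1-\varepsilon)^{-|\Lambda|/2}$ whenever $|1+w|=1$.

We can therefore fix $\varepsilon\in(0,\sigma/64)$ so small that
$$\begin{aligned}|S(w)|&\le e^{1.01s}&&\text{if }|w|\ge\omega\text{ or }|1+w|=1,\\|S(w)|&\ge e^{-0.02s}&&\text{if }|w|\ge\sigma.\end{aligned} \tag{12}$$

*Step 2: splitting $w^sS(w)$.* The function $S$ is analytic for $|w|\ge\omega$, with expansion $\sum_{l\ge0}S_lw^{-l}$. Here $S_0=1$ and $S_l=KD^{l-1}b$ for $l\ge1$. Define
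$$q(w)\coloneqq\sum_{l=0}^sS_lw^{s-l},\qquad L(w)\coloneqq w^sS(w)-q(w)=KD^s(wI-D)^{-1}b.$$
Cauchy's estimate and (12) give $|S_l|\le e^{1.01s}\omega^l$. Thus $|q(w)|\le(s+1)e^{1.01s}\omega^s$ for $|w|\le\omega$. Using $s+2\le3^s$, we obtain
$$|L(w)|\le(s+2)e^{1.01s}\omega^s\le(0.26\,\sigma)^s \tag{13}$$
on the circle $|w|=\omega$ and on the arc $|1+w|=1$, $|w|\le\omega$.

Since $L$ vanishes at infinity, the maximum principle extends (13) to all $|w|\ge\omega$. In particular, (13) holds on the entire circle $|1+w|=1$. For $|w|\ge\sigma$, (12) and (13) give
$$|q(w)|\ge(0.98^s-0.26^s)\sigma^s\ge(0.72\,\sigma)^s. \tag{14}$$

*Step 3: the deviation from the feedback.* Consider (7) for all $i\ge0$. Define $v\coloneqq u-Kx$, $y\coloneqq KD^sx$ and the forward difference $\nabla x(i)\coloneqq x(i+1)-x(i)$. Then $\nabla x=Dx+bv$. Induction on $j$ gives
$$\nabla^ju=KD^jx+\sum_{l=0}^jS_l\nabla^{j-l}v. \tag{15}$$
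By (7), $\nabla^ju(0)=KD^jx(0)$ for $j<s$, so (15) implies $v(0)=\dots=v(s-1)=0$. Moreover, $\nabla^su=0$, so $q(\nabla)v=-y$.

Hence $v$ is the zero-state response of the causal filter $-1/q(\zeta-1)$ to $y$. By (14), this transfer function is analytic and bounded by $(0.72\sigma)^{-s}$ for $|\zeta|\ge1+\sigma$. Apply Parseval's identity with the weights $(1+\sigma)^{-j}$ to the input truncated at time $i$. By causality,
$$\sum_{j<i}\frac{v(j)^2}{(1+\sigma)^{2j}}\le(0.72\sigma)^{-2s}\sum_{j<i}\frac{y(j)^2}{(1+\sigma)^{2j}}.$$
Set $\vartheta\coloneqq(0.72\,\sigma/e)^s$. Since $(1+\sigma)^H\le e^s$, it follows that
$$\vartheta^2\sum_{j<i}v(j)^2\le\sum_{j<i}y(j)^2,\qquad i\in\mathbb N_{[1,H]}. \tag{16}$$

*Step 4: closing the loop.* The system $x(i+1)=(A_\Lambda+bK)x(i)+bv(i)$ with output $y=KD^sx$ has a Schur system matrix and the transfer function $L(\zeta-1)$. By (13) and $0.26<0.72/e$, its $H_\infty$ norm is strictly below $\vartheta$. Under these two conditions, the strict bounded real lemma (see, e.g., [15]) provides $P\succ0$ such that
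$$|(A_\Lambda+bK)x+bv|_P^2-|x|_P^2<\vartheta^2v^2-(KD^sx)^2\qquad\text{for all }(x,v)\ne0.$$
Sum along the solution over the times $0,\dots,i-1$. The inequality is strict at time $0$ because $x(0)\ne0$, and the right-hand sides have a nonpositive sum by (16). Thus $|x(i)|_P<|x(0)|_P$ for all $i\in\mathbb N_{[1,H]}$. ∎
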